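# Forgetful controllers for Path-Constrained MDPs: what a memory budget costs in probability thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Path-Constrained Markov Decision Process (PC-MDP) asks for the best discounted reward under $n$ constraints on the probabilities of unbounded until formulas. Meeting the constraints exactly can require a number of memory bits linear in $n$. We ask by what factor the thresholds must be relaxed for a controller with far fewer bits to remain near-optimal. We work under the transience hypothesis with which PC-MDPs were introduced. Consider models whose size and effective horizon are polynomial in $n$. With $n^\beta$ bits, where $0<\beta<1$ and $1/\beta$ is not an integer, the worst-case factor tends to exactly $\lceil 1/\beta\rceil$. With $b$ bits, where $\log^3 n\le b\le n$, it is $\Theta(\log n/\log b)$. The exact law extends to larger models, provided that a state takes polynomially fewer bits than the memory. Without transience, fewer than $n/2$ bits may allow no finite factor. Our bounds concern run-time memory, not synthesis time.

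## 1 INTRODUCTION

Path-Constrained MDPs were proposed by Teichteil-Königsbuch [14] so that a controller could be optimized and certified at the same time. Think of a plant with $n$ components. Its operator maximizes discounted profit. For some components, the probability of ever being overloaded must stay below a threshold. For others, the probability of eventually being inspected must stay above one.

Such constraints make the past relevant. It is better to overload a component that has already been overloaded, and to inspect one that has not yet been inspected. The policies of [14] remember nothing, whereas exact methods from model-checking [7] keep one bit per constraint. This raises a design question: *if the controller has only $b$ bits of memory, by what factor must the thresholds be relaxed?* We call this factor the *tolerance*.

In this paper, we answer the question under the transience hypothesis of [14]. Suppose that a state and the effective horizon can be written with $m=n^{\sigma+o(1)}$ bits, and that $b=n^{\beta+o(1)}$, where $0\le\sigma<\beta<1$. If $(1-\sigma)/(\beta-\sigma)$ is not an integer, the worst-case tolerance converges to

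$$\left\lceil \frac{1-\sigma}{\beta-\sigma}\right\rceil .$$

The trade-off is therefore a staircase. On models of polynomial size, $n^{0.51}$ bits guarantee a factor 2, and $n^{0.99}$ bits asymptotically guarantee nothing better. With $n^{0.49}$ bits, the factor is 3. The upper bound comes from a controller that repeatedly replaces parts of its past by plausible fictitious ones. It preserves all $n$ probabilities at once, from above and from below.

Section 2 recalls PC-MDPs and finite-memory controllers. Section 3 defines the tolerance and discusses related work. Section 4 constructs the controllers. Section 5 gives the matching instances and shows that transience cannot be dropped. Section 6 lists the remaining questions.

## 2 EXISTING MODELS AND CONTROLLERS

### 2.1 Path-Constrained MDPs

A PC-MDP has finite sets $S$ of states and $A$ of actions, a transition function $T$, an initial distribution $\alpha$, rewards $R(s,a,s')\in[-1,1]$, and a given discount factor $0<\gamma<1$. A *policy* $\pi$ may be randomized and history-dependent. Its value is

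$$V^\pi=E^\pi\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t,s_{t+1})\Big].$$

There are $n\ge2$ constraints. Constraint $i$ is given by two sets $F_i,G_i\subseteq S$ and reads $P_i^\pi\diamond_i p_i$, where $P_i^\pi$ is the probability of the until event

$$E_i=\{\exists t:\ s_t\in G_i\text{ and }s_{t'}\in F_i\text{ for all }t'<t\}.$$

Borrowing two terms from [14], we call it a *safety* constraint if $\diamond_i\in\{<,\le\}$ and an *operability* constraint if $\diamond_i\in\{>,\ge\}$. The PC-MDP is *feasible* if some policy satisfies all constraints. We then write $V^*$ for the supremum of the values of such policies.

The analysis in [14] uses the following hypothesis.

**Hypothesis (T).** *For every $i$, no transition of positive probability leads from $S\setminus F_i$ into $F_i$, and $\alpha$ is concentrated on $F_i\setminus G_i$.*

The first condition is automatic when $F_i=S$, that is, for reachability and avoidance constraints. Define $L(s,s')=\{i: s\in F_i,\ s'\in G_i\}$. Under (T), a path that is in $F_i$ has always been in $F_i$. Hence, almost surely,

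$$E_i\text{ holds}\iff i\in L(s_t,s_{t+1})\text{ for some }t.\tag{1}$$

The sets $G_i$ need not be absorbing, so a path may enter them many times.

### 2.2 Finite-memory controllers

A *$b$-bit controller* is a policy with at most $2^b$ memory values. Its initial memory depends on $s_0$. Its action depends on the current state and memory. Its next memory depends on the current memory and the observed transition. All three choices may be randomized. As usual, the read-only tables that describe them are not counted.

The stationary policies of [14] are the case $b=0$, and they can be very poor. Take a hub state with $n$ actions, where action $i$ leads to a state $g_i$ and then back to the hub. Choosing one action uniformly and repeating it forever visits each $g_i$ with probability $1/n$. Every stationary policy visits some $g_i$ with probability 1.

At the other extreme, exact satisfaction of $n$ reachability constraints can require $n/2$ bits [11, Lemma 3].

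We write $[q]=\{1,\dots,q\}$. Both $\log$ and the mutual information $I(\cdot\,;\cdot)$ are in base 2.

## 3 A NEW QUESTION: THE TOLERANCE OF A MEMORY BUDGET

### 3.1 Relaxing the thresholds

**Definition** (tolerance). *A controller $\kappa$ has tolerance $\lambda\ge1$ if $P_i^\kappa\diamond_i\lambda p_i$ for every safety constraint and $P_i^\kappa\diamond_i p_i/\lambda$ for every operability constraint.*

The relaxation is multiplicative, so it remains meaningful for very small risks, and a safety threshold of 0 is not relaxed at all.

Consider all feasible PC-MDPs that satisfy (T) and have at most $n$ constraints, with $|S|\le2^m$ and effective horizon $1/(1-\gamma)\le2^m$. Let $\Lambda(n,m,b)$ be the infimum of the $\lambda$ such that each of them has a $b$-bit controller with tolerance $\lambda$ and value at least $V^*-2^{-m}$. Define $\Lambda_{\rm safe}$ and $\Lambda_{\rm oper}$ in the same way, allowing only one kind of constraint. By *polynomial size* we mean $4\log n\le m=O(\log n)$.

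### 3.2 Relations to other work

Etessami et al. [7] solve multi-objective reachability exactly, with a number of memory values exponential in $n$. Randour, Raskin and Sankur [11] show that this is necessary. Delgrange et al. [6] compute deterministic strategies within a given memory bound. Sprauel et al. [13] treat PC-MDPs with deterministic constraints, and Xuan and Wang [15] give optimal switching policies for one temporal objective and one temporal constraint. These results do not quantify the loss caused by insufficient memory.

The closest approximation result is due to Rohwedder and Zenklusen [12], following Chekuri and Pál [4] in the deterministic case. For a monotone submodular reward over $H$ steps, they compute an $O(\log H)$-approximate policy in quasi-polynomial time, with a trade-off between ratio and running time. Their compact policies come from conditioning in a Sherali–Adams-type linear program.

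The number of satisfied reachability formulas is such a reward, so the operability half of our Theorem 1 is akin to their guarantee, although ours is not an efficient algorithm. Safety constraints instead amount to *minimizing* such a function. To our knowledge, the bound for safety, its combination with operability and reward, and the lower bounds that determine the exact factor are new.

Several ingredients have precedents. Our memory is organized like the static-to-dynamic transformations of Bentley and Saxe [3]. One level of our resampling is a decoupled tangent sequence in the sense of [5]. Our safety instances nest a variant of the gadget of [11], and count information at each node of a tree as in [9]. Our operability instances nest the adaptivity-gap example of [2], with a branching recursion reminiscent of [8].

## 4 CONSTRUCTING FORGETFUL CONTROLLERS

Throughout this section we assume (T). We fix integers $H,w,d\ge1$ and $k\ge2$ such that $wk^d>n$.

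### 4.1 Monitor policies and stages

Let $V_H^\pi$ be the expected discounted reward of the first $H$ transitions. The *monitor state* at time $t$ is $x=(s,\tau,D)$, where $s=s_t$, $\tau=\min(t,H)$, and $D$ is the union of the sets $L$ of all past transitions. A *monitor policy* chooses its action as a deterministic function of $x$.

**Lemma 1.** *For every policy $\pi$, the vector $(V_H^\pi,P_1^\pi,\dots,P_n^\pi)$ is a convex combination of the corresponding vectors of monitor policies.*

*Proof.* There are finitely many monitor policies. By separation, it suffices to show that every functional $c_0V_H+\sum_ic_iP_i$ with real coefficients is maximized, over all policies, by one of them.

Consider the finite MDP on pairs $(s,D)$ with reward $\sum_{i\in D}c_i$ per step. The set $D$ stabilizes on every path. By (1) and bounded convergence, the expected long-run average reward is $\sum_ic_iP_i$. In a finite MDP, some deterministic stationary policy maximizes the average reward from every state [10, Chapter 9]. Use it from time $H$ on, and choose the first $H$ decisions by backward induction. The result is a maximizing monitor policy. □

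Fix a monitor policy $\bar\pi$. A *stage* from $x$ follows $\bar\pi$ until $D$ has gained at least $w$ new elements, and outputs the monitor state reached. If this never happens, the stage runs forever and its output is $\bot$, which we treat as absorbing.

Fix a constraint $i$. For $k^\ell$ consecutive stages started from $x$, define:

- $K_\ell(x,\cdot)$, the law of the final output;
- $u_\ell(x)$, the probability that $i$ is added to $D$ during these stages;
- $v_\ell(x)$, their expected contribution to $V_H$.

The last two quantities include what happens in a stage that runs forever, and they vanish at $\bot$. An index is added at most once, so the Markov property gives

$$K_\ell=K_{\ell-1}^k,\qquad u_\ell=\sum_{j=0}^{k-1}K_{\ell-1}^ju_{\ell-1},\qquad v_\ell=\sum_{j=0}^{k-1}K_{\ell-1}^jv_{\ell-1}.\tag{2}$$

Since $wk^d>n$, it is impossible to complete $k^d$ stages. With $x_0=(s_0,0,\emptyset)$ and $s_0\sim\alpha$, we therefore have

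$$K_d(x_0,\bot)=1,\qquad E[u_d(x_0)]=P_i^{\bar\pi},\qquad E[v_d(x_0)]=V_H^{\bar\pi}.\tag{3}$$

### 4.2 Redrawing the past

Algorithm 1 keeps $s$ and $\tau$ correct, but treats $D$ as a *believed set*, which may be false. Real transitions depend only on the state and the action. A stage from $x$ therefore has the same law whether or not its believed set is true.

**Algorithm 1:** $\texttt{Run}(\ell,x)$

1. If $\ell=0$, execute one stage from $x$ on the real system and return its output.
2. Set $y\leftarrow x$.
3. Repeat $k$ times: $y\leftarrow\texttt{Run}(\ell-1,y)$.
4. Write $y=(s,\tau,D)$. *Redraw* $(s,\tau,D')$ from $K_\ell(x,\cdot)$, conditioned on the first two components being $(s,\tau)$.
5. Return $(s,\tau,D')$.

A call that never returns has output $\bot$. A *credited hit* is a real transition at which $i$ is added to the believed set. There may be several, because a redraw can remove $i$.

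**Lemma 2.** *The output of $\texttt{Run}(\ell,x)$ has law $K_\ell(x,\cdot)$. The expected number of credited hits during the call is $u_\ell(x)$, and its expected contribution to $V_H$ is $v_\ell(x)$.*

*Proof.* The case $\ell=0$ is the definition. By induction, after $j$ sub-calls the variable $y$ has law $K_{\ell-1}^j(x,\cdot)$. Summing over the sub-calls and using (2) gives both expectations. Before Line 4, $y$ has law $K_\ell(x,\cdot)$, so the conditioning is almost surely well defined. Redrawing one component from its conditional law leaves the joint law unchanged. □

**Proposition 1.** *The policy $\tilde\pi$ that executes $\texttt{Run}(d,x_0)$ satisfies $V_H^{\tilde\pi}=V_H^{\bar\pi}$ and, for every $i$,*

$$P_i^{\bar\pi}/d\ \le\ P_i^{\tilde\pi}\ \le\ d\,P_i^{\bar\pi}.$$

*Proof.* By (3) and Lemma 2, the top call almost surely never reaches Line 4. It thus controls the whole infinite path, and the equality of rewards follows.

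*Upper bound.* An *insertion* is either a credited hit, or a redraw whose result contains $i$ although the argument of that call does not. Let $a_\ell(x)$ be the expected number of insertions in $\texttt{Run}(\ell,x)$, nested calls included. Then $a_0=u_0$. By Lemma 2, the call's own redraw is an insertion with probability at most $u_\ell(x)$. Hence

$$a_\ell\le\sum_{j=0}^{k-1}K_{\ell-1}^ja_{\ell-1}+u_\ell .$$

By (2) and induction, $a_\ell\le(\ell+1)u_\ell$. The top call has no redraw, so $a_d\le d\,u_d$.

If $E_i$ holds on the real path, then by (1) the believed set contains $i$ at some moment. The first such moment is an insertion. Thus $P_i^{\tilde\pi}\le E[a_d(x_0)]\le d\,P_i^{\bar\pi}$.

*Lower bound.* Let $N$ be the total number of credited hits, so that $E[N]=P_i^{\bar\pi}$. Condition on the whole execution up to the first credited hit. One call of each level is active at that moment.

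The active call of level 1 makes no further credited hit, because $i$ stays in the believed set until that call's redraw. Now let $2\le\ell\le d$. If the active call of level $\ell-1$ returns some $y$, the active call of level $\ell$ makes at most $k-1$ further sub-calls. By Lemma 2 and (2), their expected number of credited hits is at most $u_\ell(y)\le1$.

These cases cover all later hits, so $E[N]\le d\Pr(N\ge1)$. By (1), $N\ge1$ implies $E_i$. □

### 4.3 Removing the believed sets from memory

Algorithm 1 still stores subsets of $[n]$. However, a redrawn set depends on the real events of its call only through $(s,\tau)$. It can therefore be read from a table prepared in advance.

**Theorem 1.** *Assume (T). Let $0<\epsilon<1$ and $H=\big\lceil\frac1{1-\gamma}\ln\frac2{\epsilon(1-\gamma)}\big\rceil$. Let $w,d\ge1$ and $k\ge2$ be integers with $wk^d>n$. For every policy $\pi$, there is a controller $\kappa$ with*

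$$O\big(dk\,(w\log n+\log(|S|H))\big)$$

*bits such that $|V^\kappa-V^\pi|\le\epsilon$ and $P_i^\pi/d\le P_i^\kappa\le d\,P_i^\pi$ for all $i$.*

*Proof.* Start with a monitor policy $\bar\pi$. The *address* of a call is its position in the $k$-ary recursion tree. Before execution, draw a table with one independent outcome of Line 4 for each address, each argument $x$ and each possible pair $(s,\tau)$. An execution consults each address at most once, so using the table does not change its law. Thus $\tilde\pi$ is a finite mixture of deterministic policies, one for each table.

Fix a table. The controller stores $s_0$, $\tau$, and the list of the fewer than $w$ indices added during the current stage. For each active call of level at least 1, it also stores one record per completed sub-call:

- For a sub-call of level at least 1, the record is its final pair $(s,\tau)$.
- For a stage, the record is its last transition, its final $\tau$, and the list of the fewer than $w$ indices added before that transition. Only the two states of the transition are kept.

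These data determine all the believed sets that the algorithm needs. Indeed, the argument and address of the top call are known. Given the argument and address of an active call, its records yield the outputs of its completed sub-calls one after another, either by table look-up or by adding the listed indices and the set $L$ of the last transition. This gives the argument and address of its active sub-call. At level 0, the current list gives the current believed set.

The next action and the next stored data are therefore functions of the stored data and the observations. There are fewer than $dk$ records, each of $O(w\log n+\log(|S|H))$ bits.

Now apply Lemma 1 to $\pi$, and Proposition 1 to each monitor policy in the combination. We obtain a mixture of fixed-table controllers that has the same $V_H$ as $\pi$ and satisfies all $2n$ inequalities. By Carathéodory's theorem in $\mathbb R^{n+1}$, a mixture of at most $n+2$ of them has the same vector $(V_H,P_1,\dots,P_n)$. The controller $\kappa$ draws one of these initially and stores its index in $\lceil\log(n+2)\rceil$ further bits.

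Finally, $|V^\kappa-V^\pi|\le2\gamma^H/(1-\gamma)\le\epsilon$. □

## 5 WORST-CASE INSTANCES

We now show that each level of Algorithm 1 corresponds to a loss that no controller can avoid. We use two standard information bounds.

**Lemma 3.** *Let $X=(X_1,\dots,X_N)$ have independent components, and let $I(X;Z)\le b$. All variables take finitely many values.*

*(a) The expected total variation distance between the law of $X_a$ given $Z$ and the law of $X_a$, averaged over $a\in[N]$, is at most $\sqrt{b/N}$.*

*(b) Suppose that each $X_a$ is uniform on $[q]$, and that $Y\in[q]^N$ is conditionally independent of $X$ given $Z$. Then the average of $\Pr(Y_a=X_a)$ is at most $2/q+b/N$.*

*Proof.* Independence gives $\sum_aI(X_a;Z)\le b$. Part (a) follows from the inequalities of Pinsker and Jensen.

For (b), use the variational inequality $E_P[\varphi]\le{\rm KL}(P\|Q)+\log E_Q[2^\varphi]$. Take for $P$ the law of $(X_a,Y_a)$, for $Q$ the product of its marginals, and for $\varphi$ the indicator of equality. This gives

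$$\Pr(Y_a=X_a)\le I(X_a;Y_a)+\log(1+1/q)\le I(X_a;Z)+2/q.\qquad\square$$

Our two main families share the following frame. Fix integers $h,w\ge1$ and $k,q\ge2$, and a complete $k$-ary tree of height $h$. The process runs through a fixed schedule of recursive calls on this tree and then stops in an absorbing state. Entering a call takes one time step, and so does leaving it.

When a call descends to a child, a *word* in $([q]\cup\{*\})^w$ is attached to that child. The word is erased when the call on the child ends. The MDP state consists of the position in the schedule and the words on the path from the root to the current node. The $j$-th letters of these words form the string *spelled by track $j$*.

There is one constraint for each leaf $v$, track $j\in[w]$ and string $z\in[q]^h$. Its set $F$ is $S$. Its set $G$ consists of the states at leaf $v$ in which track $j$ spells $z$. We take $R=0$ and $\gamma=1/2$. Hypothesis (T) holds, and

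$$\text{number of constraints}=w(kq)^h,\qquad |S|=O\big((kq^2)^h(q+1)^{hw}\big).\tag{4}$$

### 5.1 Safety constraints

The schedule is $\texttt{Explore}(\text{root})$, defined by two procedures. At a leaf, both simply visit it. At an inner node $u$, they act as follows.

- $\texttt{Explore}(u)$: for each child $c$ in turn, nature attaches to $c$ an independent uniform word in $[q]^w$, and $\texttt{Explore}(c)$ is executed. After the last child, $\texttt{Recite}(u)$ is executed.
- $\texttt{Recite}(u)$: for each child $c$ in turn, the agent attaches to $c$ a word in $[q]^w$ of its choice, and $\texttt{Recite}(c)$ is executed.

**Theorem 2.** *In this MDP, the constraints $P_i\le q^{-h}$ are jointly feasible. Every $b$-bit controller with tolerance $\lambda$ for them satisfies*

$$\lambda\ \ge\ 1+h\Big(1-\frac2q-\frac b{kw}\Big).$$

*Proof.* Nature draws exactly one word for each non-root node. A policy that always repeats these words spells a single, uniformly distributed string for each pair $(v,j)$. All its probabilities equal $q^{-h}$.

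Now take a $b$-bit controller and an inner node $u$. Let $X$ consist of the $kw$ letters that nature draws for the children of $u$. Let $Z$ be the state and memory when $\texttt{Explore}(u)$ launches $\texttt{Recite}(u)$. That state holds only the words of $u$ and its ancestors, which are independent of $X$. Hence $I(X;Z)\le b$. The letters that the agent gives to the children of $u$ in this recital are conditionally independent of $X$ given $Z$. By Lemma 3(b), the expected fraction of them that agree with nature's letters is at most $2/q+b/(kw)$.

Fix a track $j$ and a leaf $v$, reached by the path $v_0,v_1,\dots,v_h=v$. Let $X_r$ be nature's letter for $v_r$ on track $j$. Let $Y_r$ be the agent's letter for $v_r$ in the recital launched by $\texttt{Explore}(v_{r-1})$. During $\texttt{Explore}(v)$, the track spells $X_1\cdots X_h$. When that recital reaches $v$, the track spells a string beginning with $X_1\cdots X_{r-1}Y_r$.

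If $Y_r\ne X_r$, this string first differs from nature's at position $r$. Strings obtained in this way for different $r$ are therefore distinct from each other and from nature's. Consequently,

$$\sum_{z\in[q]^h}P_{(v,j,z)}\ \ge\ 1+\sum_{r=1}^h\Pr(Y_r\ne X_r).$$

The left side is at most $\lambda$. Averaging over $(v,j)$ and applying the previous estimate at each depth proves the claim. □

### 5.2 Operability constraints

The schedule is now $\texttt{Probe}(\text{root})$. At a leaf, $\texttt{Probe}$ visits it. At an inner node, it performs $q^2$ *rounds*, each of which treats every child $c$ in turn as follows. The agent proposes a word in $[q]^w$. Nature keeps each letter independently with probability $1/q$ and replaces the others by $*$. The result is attached to $c$, and $\texttt{Probe}(c)$ is executed.

**Theorem 3.** *Let $q\ge h^2$. In this MDP, the constraints $P_i\ge1-h/(2\sqrt q)$ are jointly feasible. For every $b$-bit controller, the average of the $P_i$ is at most*

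$$\Big(1+\frac{h(q-1)}{2q}\Big)^{-1}+hq\delta,\qquad\text{where }\ \delta=\min\Big\{\sqrt{b/k},\ q^h\sqrt{b/(kw)}\Big\}.$$

*Proof.* *Feasibility.* Within each call, for each child and track, propose a uniform letter among those not yet kept during this call, as long as any remain. The number of distinct letters kept is $\min(B,q)$, where $B$ is binomial with mean $q$ and variance at most $q$. Its expectation is $q-\frac12E|B-q|\ge q-\sqrt q/2$. By symmetry, each letter is kept with probability at least $1-1/(2\sqrt q)$, whatever preceded the call. Applying this at each depth gives $P_i\ge(1-1/(2\sqrt q))^h\ge1-h/(2\sqrt q)$.

*A recursion.* Fix a $b$-bit controller. For a node $u$ of depth $r$, a track $j$ and a string $z\in[q]^r$, let $N(u,j,z)$ count the calls $\texttt{Probe}(u)$ in which track $j$ spells $z$. For $0<a\le1$, let $\Phi_r(a)$ be the average of $E[(1-a)^{N(u,j,z)}]$ over these triples, with $0^0=1$. Then $\Phi_0(a)=1-a$, and the average of the $P_i$ is $1-\Phi_h(1)$. Put $f(a)=1-(1-a/q)^q$. We claim that

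$$\Phi_{r+1}(a)\ge\Phi_r(f(a))-q\delta\qquad(0\le r<h).\tag{5}$$

Fix $u$ of depth $r$. The calls on $u$ contain $q^{2r+2}$ rounds in total. Let $W$ list the state and memory at the start and end of each of them. State and memory form a Markov chain, and these times are deterministic. Given $W$, the rounds are thus independent, and the law of each depends only on its two endpoints.

Fix also $j$, $z$ and a child $c$ of $u$. The list $W$ determines $N=N(u,j,z)$ and the set $\mathcal T$ of the $q^2N$ rounds in which track $j$ spells $z$ at $u$. For any round $t$, let $\rho_t(y)$ be the probability, given $W$, that $c$ receives the letter $y\in[q]$ on track $j$. Set

$$\eta_t=\sum_y\rho_t(y),\qquad \rho'_t(y)=\frac{\rho_t(y)}{\max\{1,q\eta_t\}}.$$

Then $\sum_y\rho'_t(y)\le1/q$ and $\sum_y(\rho_t(y)-\rho'_t(y))=(\eta_t-1/q)^+$. Since $q\rho'_t(y)\le1$, Bernoulli's inequality gives $1-a\rho'_t(y)\ge(1-a/q)^{q\rho'_t(y)}$. Therefore

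$$E\big[(1-a)^{N(c,j,zy)}\mid W\big]=\prod_{t\in\mathcal T}(1-a\rho_t(y))\ \ge\ (1-a/q)^{q\sum_{t\in\mathcal T}\rho'_t(y)}-\sum_{t\in\mathcal T}\big(\rho_t(y)-\rho_t'(y)\big).$$

The average of the exponent over $y$ is at most $|\mathcal T|/q=qN$. By Jensen's inequality, the average of the right side over $y$ is at least

$$(1-f(a))^N-\frac1q\sum_{t\in\mathcal T}(\eta_t-1/q)^+.$$

It remains to bound the last term. Let $\chi_t$ indicate that, in round $t$, track $j$ has no $*$ on the path to $u$. This is determined at the start of the round and has probability $q^{-r}$. After averaging over $z$ and taking expectations, the last term becomes

$$q^{-r-1}\sum_tE\big[\chi_t(\eta_t-1/q)^+\big],\tag{6}$$

where $t$ ranges over all $q^{2r+2}$ rounds.

Condition on the start of a round. Nature's $kw$ keep-or-replace decisions for the children of $u$ are independent. The final state of the round is determined, so its endpoint carries at most $b$ bits about them. We apply Lemma 3(a) in two ways.

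- Applied to the $k$ decisions of track $j$, it bounds each expectation in (6), averaged over $c$, by $q^{-r}\sqrt{b/k}$.
- Applied to all $kw$ decisions, with $\chi_t\le1$, it bounds the average over $(c,j)$ by $\sqrt{b/(kw)}$.

The average of (6) over $(c,j)$ is thus at most $q\delta$, which proves (5).

*Solving the recursion.* Iterating (5) gives $1-\Phi_h(1)\le f^{\circ h}(1)+hq\delta$. Consider $q$ independent trials with success probability $a/q$. The ratio $a/f(a)$ is the expected number of successes, given that there is at least one. Under this condition, the position of the first success has a decreasing law on $[q]$, so at least $(q-1)/2$ trials follow it on average. Hence $a/f(a)\ge1+a(q-1)/(2q)$, that is,

$$\frac1{f(a)}\ge\frac1a+\frac{q-1}{2q}.$$

Applying this $h$ times from $a=1$ completes the proof. □

### 5.3 The worst-case tolerance

We can now answer the question of section 3. Recall that (T) is part of the definition of $\Lambda$.

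**Theorem 4.** *Let $n\to\infty$, with integers $m\ge4\log n$ and $b$ depending on $n$.*

*(i) Suppose that $m=n^{\sigma+o(1)}$ and $b=n^{\beta+o(1)}$, where $0\le\sigma<\beta<1$, and that $\theta=(1-\sigma)/(\beta-\sigma)$ is not an integer. Then*

$$\Lambda\to\lceil\theta\rceil,\qquad\Lambda_{\rm safe}\to\lceil\theta\rceil,\qquad\frac{\lceil\theta\rceil+1}2-o(1)\le\Lambda_{\rm oper}\le\lceil\theta\rceil .$$

*(ii) Suppose that $m=O(\log n)$ and $\log^3n\le b\le n$. Then $\Lambda$, $\Lambda_{\rm safe}$ and $\Lambda_{\rm oper}$ are all $\Theta(\log n/\log b)$.*

*Proof.* Both restricted quantities are at most $\Lambda$. For the upper bounds, apply Theorem 1 with $\epsilon=2^{-m-1}$ to a feasible policy of value at least $V^*-\epsilon$. Then $\log(|S|H)=O(m)$. The resulting controller has tolerance $d$ and value at least $V^*-2^{-m}$.

(i) Let $w=\lfloor m/\log n\rfloor$. For the upper bound, take $d=\lceil\theta\rceil$ and $k=\lfloor(n/w)^{1/d}\rfloor+1$. The memory is $O(dkm)=n^{\sigma+(1-\sigma)/d+o(1)}$. Since $d>\theta$, this is eventually below $b$.

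For the lower bounds, take $h=\lceil\theta\rceil-1\ge1$, a constant $q\ge\max\{2,h^2\}$, and $k=\lfloor(n/w)^{1/h}/q\rfloor$. By (4), there are at most $n$ constraints, and $\log|S|\le\log n+O(w)\le m$ for large $n$. Moreover $kw=n^{\sigma+(1-\sigma)/h+o(1)}$. Since $h<\theta$, we have $b/(kw)\to0$. Theorems 2 and 3 give

$$\liminf\Lambda_{\rm safe}\ge1+h\Big(1-\frac2q\Big),\qquad\liminf\Lambda_{\rm oper}\ge\Big(1-\frac h{2\sqrt q}\Big)\Big(1+\frac{h(q-1)}{2q}\Big).$$

Letting $q\to\infty$ proves (i).

(ii) For the upper bound, take $w=1$, $k=\lfloor b^{1/4}\rfloor$ and $d=\lfloor\log n/\log k\rfloor+1=O(\log n/\log b)$. The memory is $O(b^{1/4}\log^2n)=o(b)$.

For the lower bounds, take $w=1$, $q=b$, $k=b^6$ and $h=\lfloor\log n/(7\log b)\rfloor$. If $h=0$, the trivial bound 1 suffices. Otherwise, (4) gives at most $n$ constraints and $O(n^3)$ states, and we have $h^2\le q$. Theorem 2 forces a tolerance $\Omega(h)$. In Theorem 3, the thresholds are at least $1/2$, while the average probability is at most $4/h+hb^{-3/2}\le5/h$. This forces a tolerance of at least $h/10$. □

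When $\theta$ is an integer, the same proof with $d=\theta+1$ places $\Lambda$ between $\theta-o(1)$ and $\theta+1$. Note also that $\theta$ is the limit of $\log(n/m)/\log(b/m)$. The same expression governs the number of passes in external sorting of $n$ items with memory $b$ and block size $m$ [1].

### 5.4 Non-transient sets

Removing Hypothesis (T) is among the perspectives of [14]. Our upper bounds cannot be extended in that direction, for either kind of constraint.

**Proposition 2.** *Without (T), there are feasible PC-MDPs with $n$ constraints and $O(n)$ states of each of the following kinds.*

*(i) For every even $n$: all constraints are safety constraints, and no controller with fewer than $n/2$ bits has finite tolerance.*

*(ii) For $n=bq^2$, with integers $b\ge1$ and $q\ge2$: all constraints are operability constraints, and every $b$-bit controller needs a tolerance of at least $\frac13\sqrt{n/b}$.*

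*Proof.* From an initial state, nature leads the process through states $(1,g,X_g)$ for $g=1,\dots,k$, where the $X_g$ are independent and uniform on $[q]$. The process then crosses a single middle state. Next, the agent leads it through states $(2,g,Y_g)$, choosing each $Y_g\in[q]$. It ends in an absorbing state $\texttt{end}$. There are $n=kq$ constraints, indexed by the pairs $(g,y)$. Given the controller's memory at the middle state, $Y$ is independent of $X$.

(i) Let $q=2$, $F_{g,y}=S\setminus\{(1,g,y)\}$ and $G_{g,y}=\{(2,g,y)\}$. The until event is $\{X_g\ne y,\ Y_g=y\}$. Require its probability to be at most 0. Copying $X$ is feasible. Any finite tolerance forces $Y=X$ almost surely, and so $b\ge I(X;Y)=k=n/2$.

(ii) Let $k=bq$ and $G_{g,y}=\{\texttt{end}\}$. Let $F_{g,y}$ exclude exactly the states $(1,g,y')$ and $(2,g,y')$ with $y'\ne y$. The until event is $\{X_g=Y_g=y\}$. Require its probability to be at least $1/q$, which copying achieves. Summing over $y$, tolerance $\lambda$ gives $\Pr(Y_g=X_g)\ge1/\lambda$ for every $g$. By Lemma 3(b), $1/\lambda\le2/q+b/k=3/q$. □

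## 6 CONCLUSION AND PERSPECTIVES

We measured the cost of limited memory in PC-MDPs by the factor that must be conceded on the probability thresholds. Under the transience hypothesis, and in the range of Theorem 4(i), this factor converges to an explicit integer. A single controller attains it for safety and operability constraints together, while remaining near-optimal in reward. Transience, which serves in [14] to derive a linear program, also turns out to be needed for these guarantees.

Three questions remain open. For operability constraints alone, we determine the constant only within a factor 2. We do not describe how the tolerance passes from one step of the staircase to the next when $\theta$ is an integer. Finally, our construction starts from a policy on the exponentially large monitor space, and it would be useful to know for which classes of models the forgetful controller can be computed directly.
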